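# When the Data Swamp the Prior: Bayes Estimates of a Mean and Mixtures of Exponential Families

Claude

*Autonomous unpublished manuscript*

We study Bayes estimates of the mean of a vector statistic, based on iid observations, with no model assumed. Suppose the statistic is integrable under the prior and nondegenerate under almost every sampling distribution. Then the prior expected distance from the Bayes estimate to the sample mean is $O(1/n)$ if and only if the prior is a mixture of priors on exponential families, with densities of finite average variation. The estimates are linear in the sample mean for all $n$, with nonzero scalar weights, if and only if the densities can be taken conjugate, with common hyperparameters and no jump at the boundary. For bounded real statistics, we also show how Bayes estimates at imaginary data control the posterior, and give a necessary condition for consistency on countable sample spaces.

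*Key words and phrases.* Conjugate prior, consistency, Dirichlet prior, exponential tilting, imaginary data, linear Bayes estimates.

## 1. Bayes estimates of a mean

A Bayes estimate is a compromise between prior and data, and the prior's share is expected to die away like $1/n$. Diaconis and Freedman (1986) showed that in nonparametric problems it need not die away at all. As a safeguard they recommended the "what if" method, which is to see what the prior does with imaginary samples. They also asked how much of a prior can be recovered from its Bayes estimates.

This paper takes up these matters for the estimation of a mean. The present section identifies the priors whose share is of order $1/n$, and those whose estimates are linear. Section 2 discusses earlier work. Section 3 treats imaginary data and consistency. Proofs are in the appendices.

Let $\mathcal X$ be a Borel subset of a complete separable metric space, and let $\Theta$ be the set of all probabilities on $\mathcal X$. Write $\theta f=\int f\,d\theta$. Choose $\theta$ from a prior $\mu$, and then let $X_1,X_2,\ldots$ be independent with common distribution $\theta$. Expectation for this experiment is denoted by $E$. Fix a Borel statistic $T:\mathcal X\to\mathbb R^k$, and put

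$$m=m(\theta)=\theta T,\qquad S_n=\sum_{j=1}^nT(X_j),\qquad \hat m_n=E(m\mid X_1,\ldots,X_n).$$

The norm $|\cdot|$ on $\mathbb R^k$ is the sum of absolute values. Two assumptions will be used:

$$E|T(X_1)|<\infty;\tag{1.1}$$

$$\text{for $\mu$-almost all $\theta$, the $\theta$-law of $T$ is not carried by an affine hyperplane.}\tag{1.2}$$

The disagreement between the Bayes estimate and the sample mean is measured by

$$D_n=n\hat m_n-S_n .$$

This is a martingale, because $\hat m_n$ is also the conditional expectation of $T(X_{n+1})$. So $E|D_n|$ increases to a limit $V\le\infty$. We say that the data *swamp* the prior if $V<\infty$, that is, if $E|\hat m_n-S_n/n|=O(1/n)$. Here are three examples.

*Exponential families.* A *carrier* is a measure $\lambda$ on $\mathcal X$ which is finite on each set $B_r=\{|T|\le r\}$ and does not confine $T$ to a hyperplane. Let $\kappa_\lambda(t)=\log\int e^{t\cdot T}d\lambda$, and let $N_\lambda$ be the convex set where $\kappa_\lambda$ is finite. The exponential family through $\lambda$ consists of the *tilts*

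$$\lambda_t(dx)=\exp\{t\cdot T(x)-\kappa_\lambda(t)\}\,\lambda(dx),\qquad t\in N_\lambda .$$

A *conjugate* density for $t$ vanishes off $N_\lambda$, and on $N_\lambda$ it is

$$q_\lambda(t)=c(\lambda)\exp\{a[t\cdot b-\kappa_\lambda(t)]\}.\tag{1.3}$$

If $N_\lambda$ is open, this prior gives

$$\hat m_n=\frac{ab+S_n}{a+n}.\tag{1.4}$$

*The Dirichlet prior.* With base measure $\alpha$, formula (1.4) holds again, for $a=\alpha(\mathcal X)$ and $b=\alpha T/a$. This time the prior is nonparametric.

*The location problem.* Choose a distribution from a symmetrized Dirichlet prior with Cauchy base measure, and shift it by a random amount. Diaconis and Freedman (1986) found that the Bayes estimate of the shift can oscillate forever.

Say that $\mu$ is a *mixture of exponential families* if $\theta$ can be generated in two steps. First choose a carrier $\lambda$ from some probability $\omega$. Then choose $t$ from a density $q_\lambda$ on $\mathbb R^k$ which vanishes off $N_\lambda$, and put $\theta=\lambda_t$. We require $q$ to be jointly measurable, and call $(\omega,q)$ a *representation* of $\mu$. A density is *weakly differentiable* if its distributional gradient on all of $\mathbb R^k$ is an integrable function.

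**THEOREM 1.** *Assume* (1.1) *and* (1.2), *and suppose $m$ is not a.s. constant. The following are equivalent.*

(i) *For each $n\ge1$ there are a vector $\beta_n$ and a number $\gamma_n$ with $\hat m_n=\beta_n+\gamma_nS_n$ a.s.*

(ii) *There are $a>0$, $b\in\mathbb R^k$, and a representation of $\mu$ in which almost every $q_\lambda$ is given by* (1.3) *and is weakly differentiable.*

*In this case* (1.4) *holds.*

REMARKS. (1) Weak differentiability in (ii) excludes a jump at the boundary of $N_\lambda$. It holds when $N_\lambda$ is open, and for $k=1$ only then. For bounded $T$ it is automatic.

(2) The mixing distribution $\omega$ is free, provided (1.1) holds and the densities exist as in (ii). Thus linear estimates determine the prior within each exponential family, and leave the choice of families open.

(3) Only a first moment is assumed, and the exponential moments are part of the conclusion. There is no assumption of domination or smoothness. In particular, the Dirichlet prior is a mixture of conjugate priors, for any $T$ satisfying (1.1) and (1.2).

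Theorem 1 rests on a more general result. The *variation* of a density on $\mathbb R^k$ is $v(q)=\sum_iv_i(q)$. Here $v_i(q)$ is the variation norm of the distributional derivative $\partial_iq$, and is infinite if that derivative is not a finite measure.

**THEOREM 2.** *Assume* (1.1) *and* (1.2).

(a) *The data swamp $\mu$ if and only if $\mu$ is a mixture of exponential families with densities of finite average variation. More precisely,*

$$\lim_{n\to\infty}n\,E\left|\hat m_n-\frac{S_n}n\right|=\min\int v(q_\lambda)\,\omega(d\lambda).$$

*The minimum is over all representations of $\mu$, and is infinite if there are none.*

(b) *The sequence $D_n$ is uniformly integrable if and only if there is a representation with weakly differentiable densities of finite average variation. For any such representation,*

$$D_n=E\{\nabla\log q_\lambda(t)\mid X_1,\ldots,X_n\}.\tag{1.5}$$

*One may then take $(\lambda,t)$ to be a function of $\theta$, by a rule not depending on $\mu$. With this choice $D_n\to\nabla\log q_\lambda(t)$ a.s.*

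REMARKS. (1) Every density has positive variation. So under these assumptions no prior is swamped faster than $1/n$.

(2) No slower rate forces a representation to exist. See Example A.1.

(3) In case (b), the Bayes estimates determine the logarithmic derivative of the prior along the exponential families.

(4) A small change repairs any prior satisfying (1.2), when $0\le T\le1$. Choose $\theta$ from the prior and tilt it by an independent amount with density $e^{-|t|/\delta}/(2\delta)$. This moves $\theta$ by at most $\delta$ on average, in variation norm. By (1.5), the new prior has $|\hat m_n-S_n/n|\le1/(n\delta)$ a.s.

The first two corollaries specialize the theorems to particular models.

**COROLLARY 1.** *In Theorem* 1 *let $k=1$, and suppose $\mu$ is carried by a Borel set on which $m$ is one-to-one. If* (i) *holds, then $\mu$ is a conjugate prior on a single exponential family.*

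**COROLLARY 2.** *Let $\mathcal X=\mathbb R$ and $T(x)=x$, and assume* (1.1) *and* (1.2). *Suppose $\mu$-almost every $\theta$ is symmetric about some point. If the data swamp $\mu$, then $\mu$-almost every $\theta$ is normal.*

The discreteness of the Dirichlet is often counted against it. The third corollary shows that discreteness is the price of being swamped for every statistic.

**COROLLARY 3.** *Let $\mu$ be any prior. If the data swamp $\mu$ for every bounded real Borel $T$, then $\mu$-almost every $\theta$ is discrete.*

Here is the idea of Theorem 2. Whatever $\theta$ may be, $S_n-nm(\theta)$ is the score for tilting it. So $-D_n$ is the score for tilting the whole prior, as seen from $n$ observations. A bound on $E|D_n|$ says that tilting moves the prior at finite speed in variation norm. This forces a density along each family. With only a first moment the tilts need not be normalizable, so the argument is carried out on a space of infinite measures.

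## 2. Connections with earlier work

Formula (1.4) for exponential families is in Jewell (1974) and Diaconis and Ylvisaker (1979). The latter prove, under conditions on the support, that linearity forces a conjugate prior once an exponential family is assumed. For the Dirichlet, (1.4) is due to Ferguson (1973). Linearity of the entire predictive distribution leads back to the Dirichlet; see Zabell (1982) and Lo (1991). Fortini and Petrone (2024) survey these characterizations.

Goldstein (1975) and Diaconis and Ylvisaker (1985) study linear estimates in specified models, including location families. Kagan, Linnik, and Rao (1965) characterize the normal law through optimality of the sample mean, and Corollary 2 is a Bayesian relative of their theorem. These converse results specify either a class of models or the whole predictive distribution. As far as we know, Theorem 1 is the first to specify neither. It also shows that its two standard examples hold for the same reason.

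Berti, Crimaldi, Pratelli, and Rigo (2009) study rates at which predictive and empirical distributions merge. The sufficiency half of Theorem 2 is a familiar integration by parts; the new half is necessity, with the exact constant. The passage from an integration by parts formula to a density is standard in the theory of differentiable measures (Bogachev, 2010). Handa (2002) uses tilts by all bounded functions in this way to study Fleming–Viot processes.

The integral in Theorem 3 below is central to the work of Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) on the Bernstein–von Mises theorem. They control it by a change of variables in the prior. We control it by point estimates alone, using the device of imagining rejected observations, as in Turnbull (1976) and Rao, Lin, and Dunson (2016).

Theorem 4 is a Bayesian counterpart of a result of Gourieroux, Monfort, and Trognon (1984) on misspecified maximum likelihood in smooth parametric families. Its proof begins with the argument of Berk (1966).

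## 3. Imaginary data and consistency

In this section $0\le T\le1$, and (1.2) is not needed. Fix the data $x_1,\ldots,x_n$, and let $\mu_n$ be the posterior, in any version. Draw imaginary observations $Y_1,Y_2,\ldots$ from the predictive law $\int\theta^\infty\mu_n(d\theta)$. Compute $D_{n+j}$ from the real data and the first $j$ imaginary observations. Put

$$\Delta_n(J)=\max_{0\le j\le J}\ \operatorname{ess\,sup}|D_{n+j}|,\qquad R_n(J)=\Delta_n(J)+(n+J)e^{-J/3}.$$

Thus $\Delta_n(J)$ answers a "what if" question: how far could $J$ more observations separate the Bayes estimate from the sample mean?

**THEOREM 3.** *Let $0\le T\le1$ and $J\ge1$. The prior is arbitrary.*

(a) *If $|t|\le\frac14$ and $J\ge6n|t|$, then*

$$\left|\log\int\exp\{tS_n-n\kappa_\theta(t)\}\,\mu_n(d\theta)\right|\le|t|\,R_n(J).$$

(b) *If $0<\varepsilon\le\frac1{16}$ and $J\ge24n\varepsilon$, then*

$$\mu_n\{|m-S_n/n|>\varepsilon+R_n(J)/n\}\le2e^{-2n\varepsilon^2}.$$

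(c) *Consider a sequence of data sets with $n\to\infty$. Suppose $\Delta_n(C\sqrt n)=o(\sqrt n)$ for every $C$, and the posterior law of $\operatorname{Var}_\theta T$ tends to point mass at $\sigma^2$. Then the posterior law of $\sqrt n(m-S_n/n)$ tends to $N(0,\sigma^2)$.*

REMARKS. (1) These statements concern the data in hand, so they apply under any true distribution. The dimension of the problem does not enter.

(2) The imaginary data cannot be omitted. A posterior concentrated on one $\theta$ with $m(\theta)=S_n/n$ has $D_n=0$ and no spread.

(3) If $|D_n|\le L$ a.s. for every $n$, let $J\to\infty$. Then (b) holds with $L$ in place of $R_n(J)$, for almost all data under the prior. One may take $L=a$ for the priors of Theorem 1, and $L=1/\delta$ for the repaired priors.

Exponential families appear even if consistency is all that is asked. Call $\hat m_n$ *consistent at $p$* if $\hat m_n\to m(p)$ a.s. when sampling from $p$.

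**THEOREM 4.** *Let $\mathcal X$ be countable and discrete, and let $0\le T\le1$. Suppose every finite sample has positive probability under $\mu$. Let $K$ be the weak-star support of $\mu$. Then $\hat m_n$ is consistent at every finitely supported $p$ if and only if $\theta_t\in K$ for all $\theta\in K$ and all real $t$.*

In particular, consistency at every $p$ requires $K$ to be a union of exponential families. This condition does not suffice for infinitely supported $p$, by Freedman (1965).

## 4. Conclusion

Under the assumptions stated above, each degree of agreement with the sample mean has a counterpart in the prior. Consistency requires its support to be a union of exponential families. Agreement to order $1/n$ requires densities on those families. Linearity requires the densities to be conjugate.

The results concern means. They do not say which priors give consistent estimates of a center of symmetry. For a bounded statistic, however, they show that a smooth random tilt makes any nondegenerate prior safe for estimating its mean.

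## APPENDIX A

**Tilting the prior.** We assume (1.1) and (1.2) unless otherwise stated. A subscript $i$ denotes a coordinate, $e_i$ is the $i$th unit vector, and $V_i=\lim E|D_{ni}|$. Thus $V=\sum V_i$. For bounded Borel $h$ on $\mathcal X^n$, conditioning gives

$$E(D_{ni}h)=-\int\theta^n[(S_{ni}-nm_i)h]\,\mu(d\theta).\tag{A.1}$$

**LEMMA A.1.** *For any representation, $V_i\le\int v_i(q_\lambda)\,\omega(d\lambda)$. If the densities are weakly differentiable with finite average variation, then* (1.5) *holds.*

PROOF. Assume the integral is finite, and let $|h|\le1$. Let $\lambda^r$ be the restriction of $\lambda$ to $B_r$, for large $r$, and put $H_r(t)=(\lambda^r_t)^nh$. This function is smooth on $\mathbb R^k$ and bounded by 1. It has the bounded derivative

$$\partial_iH_r(t)=(\lambda_t^r)^n\big[(S_{ni}-nm_i(\lambda_t^r))h\big].$$

Suppose $t\in N_\lambda$ and $\lambda_t|T|<\infty$. As $r\to\infty$, the derivative tends to the integrand of (A.1) at $\theta=\lambda_t$. It is dominated by $2n\lambda_t|T|$, because conditioning on $B_r$ reduces the mean of $|T|$. By (1.1),

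$$E(D_{ni}h)=-\int\lim_r\int q_\lambda\,\partial_iH_r\,dt\;\omega(d\lambda)=\int\lim_r\int H_r\,d(\partial_iq_\lambda)\;\omega(d\lambda).$$

This gives the inequality. If $q_\lambda$ is weakly differentiable, its gradient vanishes a.e. on $\{q_\lambda=0\}$. Also $H_r(t)\to\lambda_t^nh$ on $N_\lambda$. So the right side is $E\{h\,\partial_i\log q_\lambda(t)\}$. □

Turn to the converse. Let $g=(g_1,\ldots,g_l)$ be bounded and Borel on $\mathcal X$, and let $\Phi$ be continuously differentiable on $\mathbb R^l$. For $F(\theta)=\Phi(\theta g)$, define

$$\partial_iF(\theta)=\sum_j(\partial_j\Phi)(\theta g)\operatorname{Cov}_\theta(T_i,g_j).$$

We will refer to the following condition:

$$D_n=E\{\xi(\theta)\mid X_1,\ldots,X_n\}\quad\text{for all $n$, with $\xi$ integrable.}\tag{A.2}$$

**LEMMA A.2.** *If $|\Phi|\le1$, then $|\int\partial_iF\,d\mu|\le V_i$. Under* (A.2), *$\int\partial_iF\,d\mu=-\int F\xi_i\,d\mu$.*

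PROOF. Let $\bar g_n$ be the sample average of $g$, and take $h=\Phi(\bar g_n)$ in (A.1). By symmetry and independence, the integrand there equals

$$\theta^n\Big[(T_i(X_1)-m_i)\;n\big\{\Phi(\bar g_n)-\Phi(\bar g_n-g(X_1)/n)\big\}\Big].$$

The factor $n\{\cdots\}$ is uniformly bounded, and tends a.s. to $\nabla\Phi(\theta g)\cdot g(X_1)$. Hence

$$\int\partial_iF\,d\mu=-\lim_nE\{D_{ni}\Phi(\bar g_n)\}.$$

Both claims follow. □

Next we enlarge the parameter space. For a carrier $\lambda$, let $r(\lambda)$ be the least positive integer $r$ such that $\lambda^r$ does not confine $T$ to a hyperplane. Identify proportional carriers, and normalize by $\lambda(B_{r(\lambda)})=1$. Call the resulting space $\mathcal L$, with the $\sigma$-field generated by the maps $\lambda\mapsto\lambda(A)$. By (1.2), $\mu$ may be viewed as a probability on $\mathcal L$ carried by the finite measures. The whole group $\mathbb R^k$ acts on $\mathcal L$, by $U_t\lambda\propto e^{t\cdot T}\lambda$. Write $U_t\mu$ for the image of $\mu$, and $\|\cdot\|$ for variation norm.

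**LEMMA A.3.** *For $s>0$, $\|U_{se_i}\mu-\mu\|\le sV_i$. Under* (A.2), *every bounded measurable $F$ on $\mathcal L$ satisfies*

$$\int F(U_{se_i}\theta)\,d\mu-\int F\,d\mu=-\int_0^s\!\!\int F(U_{ue_i}\theta)\,\xi_i(\theta)\,\mu(d\theta)\,du.\tag{A.3}$$

PROOF. A *test function* has the form

$$F(\lambda)=\Psi\left(\frac{\lambda(A_1)}{\lambda(B_r)},\ldots,\frac{\lambda(A_l)}{\lambda(B_r)}\right),$$

with $F=0$ when $\lambda(B_r)=0$. Here $A_j\subset B_r$, and $\Psi$ is continuously differentiable with $|\Psi|\le1$.

Fix $u$, and put $w=e^{uT_i}1_{B_r}$ and $g_j=e^{uT_i}1_{A_j}$. Then $F(U_{ue_i}\theta)=\Psi(\theta g/\theta w)$ when $\theta w>0$. Choose a smooth $\chi$ with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Lemma A.2 applies to

$$F_\varepsilon(\theta)=\chi(\theta w/\varepsilon)\,\Psi(\theta g/\theta w),$$

and

$$\partial_iF_\varepsilon=\chi(\theta w/\varepsilon)\,\frac d{du}F(U_{ue_i}\theta)+\Psi(\theta g/\theta w)\,\chi'(\theta w/\varepsilon)\,\frac{\operatorname{Cov}_\theta(T_i,w)}\varepsilon .$$

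The derivative in the first term is bounded, since $T$ is bounded on $B_r$. Also $|\operatorname{Cov}_\theta(T_i,w)|\le(r+|m|)\,\theta w$. So the second term is at most a constant times $(r+|m|)1\{\varepsilon\le\theta w\le2\varepsilon\}$ in absolute value, and its integral tends to 0 with $\varepsilon$. It follows that

$$\left|\frac d{du}\int F(U_{ue_i}\theta)\,d\mu\right|\le V_i .$$

Under (A.2), this derivative equals $-\int F(U_{ue_i}\theta)\xi_i\,d\mu$. Integration over $u$ proves both claims for test functions.

To finish, it suffices to approximate any measurable $F$ with $|F|\le1$ by test functions, in $L^1$ of a given finite measure. Choose finite partitions $\mathcal P_r$ of $B_r$, with each cell of $\mathcal P_r$ a union of cells of $\mathcal P_{r+1}$, so that the cells together generate the Borel sets. The ratios $\lambda(A)/\lambda(B_r)$, $A\in\mathcal P_r$, with $0/0=0$, generate increasing $\sigma$-fields. These in turn generate the $\sigma$-field of $\mathcal L$, and $\lambda(B_r)>0$ for large $r$. Martingale convergence, followed by smoothing in finitely many variables, gives the approximation. □

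If $T$ is bounded, tilting acts on $\Theta$ itself. The same proof then works there, without (1.2).

**LEMMA A.4.** *There is a measurable set $\Lambda\subset\mathcal L$ such that $(\lambda,t)\mapsto U_t\lambda$ is a measurable isomorphism from $\Lambda\times\mathbb R^k$ onto $\mathcal L$.*

PROOF. Let $r=r(\lambda)$. Let $C(\lambda)$ be the interior of the convex hull of the support of $T$ under $\lambda^r$. Neither $r$ nor $C$ is changed by tilting. Since $T$ is bounded and nondegenerate under $\lambda^r$, the map $t\mapsto m(\lambda^r_t)$ is a diffeomorphism of $\mathbb R^k$ onto $C(\lambda)$ (Barndorff-Nielsen, 1978, Theorem 9.2).

Let $z(\lambda)$ be the first point of $C(\lambda)$ in a fixed enumeration of $\mathbb Q^k$. Define $\tau(\lambda)$ by $m(\lambda^r_{-\tau})=z$. Both maps are measurable: $z\in C(\lambda)$ if and only if $\kappa_{\lambda^r}(t)-t\cdot z\to\infty$ as $|t|\to\infty$, and $-\tau$ is the unique minimizer of this continuous function. Clearly $\tau(U_t\lambda)=\tau(\lambda)+t$. Take $\Lambda=\{\tau=0\}$. The inverse map is $\lambda\mapsto(U_{-\tau(\lambda)}\lambda,\tau(\lambda))$. □

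PROOF OF THEOREM 2. (a) By Lemma A.1, it is enough to assume $V<\infty$ and find a representation with average variation at most $V$. Regard $\mu$ as a probability on $\Lambda\times\mathbb R^k$, with first marginal $\omega$. Now $U_t$ is translation of the second coordinate, and Lemma A.3 gives

$$\|U_t\mu-\mu\|\le\sum_i|t_i|V_i .$$

Smooth the second coordinate by a normal kernel. The result is absolutely continuous with respect to $\omega(d\lambda)\,dt$. It tends to $\mu$ in variation norm as the kernel shrinks. Therefore $\mu=q_\lambda(t)\,\omega(d\lambda)\,dt$ for a jointly measurable $q$. Since $\mu$ is carried by finite measures, $q_\lambda$ may be taken to vanish off $N_\lambda$. We call this the *canonical* representation.

For $s>0$ we have

$$\iint s^{-1}|q_\lambda(t-se_i)-q_\lambda(t)|\,dt\,\omega(d\lambda)\le V_i .$$

The difference quotients tend to $-\partial_iq_\lambda$ as distributions. So $v_i(q_\lambda)$ is at most the lower limit of the inner integral. Fatou's lemma gives $\int v_i(q_\lambda)\,d\omega\le V_i$.

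(b) Lemma A.1 gives (1.5), and hence uniform integrability. Conversely, suppose $D_n$ is uniformly integrable. Its limit is a.s. invariant under finite permutations of the data. By the Hewitt–Savage law it is a function $\xi(\theta)$, so (A.2) holds. In the canonical representation, (A.3) says that

$$q_\lambda(t-se_i)-q_\lambda(t)=-\int_0^s(\xi_iq_\lambda)(t-ue_i)\,du$$

for almost all $\lambda$, all rational $s>0$, and almost all $t$. Divide by $s$ and let $s\to0$. Then $q_\lambda$ is weakly differentiable, and

$$\nabla q_\lambda(t)=\xi(\lambda_t)\,q_\lambda(t).\tag{A.4}$$

This proves the remaining claims. □

PROOF OF THEOREM 1. Assume (ii). Then $\nabla\log q_\lambda=a(b-m)$, so the average variation is finite by (1.1). By (1.5), $D_n=a(b-\hat m_n)$, which is (1.4).

Assume (i). Conditioning $\hat m_{n+1}$ on the first $n$ observations gives

$$(1-\gamma_{n+1})\hat m_n=\beta_{n+1}+\gamma_{n+1}S_n .$$

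Since $S_n$ is not constant, $(1-\gamma_{n+1})\gamma_n=\gamma_{n+1}$. If one $\gamma_n$ vanishes then all do, and $m=\lim\hat m_n$ is constant. This was excluded. Hence $1/\gamma_{n+1}=1/\gamma_n+1$, and $\gamma_n=1/(a+n)$ for some real $a$. Taking expectations identifies $\beta_n$, and gives (1.4) with $b=Em$.

Thus (A.2) holds with $\xi=a(b-m)$. By (A.4), the canonical densities are weakly differentiable and satisfy $\nabla q_\lambda=a(b-\nabla\kappa_\lambda)q_\lambda$ on the interior of $N_\lambda$. The interior is connected and the boundary is null, so (1.3) follows.

It remains to see that $a>0$. On almost every line parallel to $e_1$, the density $q_\lambda$ has an absolutely continuous version which vanishes at infinity and off the interior of $N_\lambda$. So (1.3) tends to 0 at both ends of the interval in which the line meets that interior. If $a\le0$, then (1.3) is positive and convex on the interval, a contradiction. □

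For Remark 1 after Theorem 1, recall that $\kappa_\lambda$ is lower semicontinuous. If $N_\lambda$ is open, (1.3) is therefore continuous on $\mathbb R^k$. It is log concave, and so absolutely continuous along lines. Its gradient is integrable for almost all $\lambda$, by (1.1). If $k=1$ and $N_\lambda$ contains an endpoint, then (1.3) jumps there.

PROOF OF COROLLARY 1. Use the canonical representation, in which distinct carriers give disjoint families. For almost every $\lambda$, the density (1.3) vanishes at both ends of $N_\lambda$. So it has an interior maximum, where $\kappa'_\lambda=b$. The members of this family which lie in the given Borel set thus have means filling almost all of a neighborhood of $b$. Two such families would contradict the assumption that $m$ is one-to-one. So $\omega$ is a point mass. □

PROOF OF COROLLARY 2. By Theorem 2, for almost every $\lambda$ the distribution $\lambda_t$ is symmetric for a set of $t$ of positive Lebesgue measure. On this set the third cumulant $\kappa_\lambda'''(t)$ vanishes. Since $\kappa_\lambda$ is analytic inside $N_\lambda$, it is quadratic there, and the $\lambda_t$ are normal. □

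PROOF OF COROLLARY 3. Each $E|D_n|$ is a continuous seminorm in $T$, for the sup norm. By uniform boundedness, $V\le C\sup|T|$.

Let $H$ be the set of $\theta$ with a nonzero continuous part, and let $\bar\theta$ be that part, normalized. Take refining finite partitions of $\mathcal X$ which separate points. Assign independent random signs to the cells of the $l$th partition, obtaining a function $T^{(l)}$. For $\theta\in H$, the expected value of $(\bar\theta T^{(l)})^2$ is $\sum_A\bar\theta(A)^2$, which tends to 0. So the signs can be fixed to make $y_l=\bar\theta T^{(l)}$ tend to 0 in $\mu$-measure on $H$.

For $s>0$, tilting by $sT^{(l)}$ preserves $H$ and changes $y_l$ to $(y_l+\tanh s)/(1+y_l\tanh s)$. Consider the event $H\cap\{|y_l|<\frac12\tanh s\}$. Its probability tends to $\mu(H)$ before tilting, and to 0 afterward. The bounded case of Lemma A.3 gives $\mu(H)\le Cs$. Let $s\to0$. □

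**EXAMPLE A.1.** Given $L_n\to\infty$, there is a prior with $E|D_n|\le L_n$ for large $n$ which has no representation.

Let $\mathcal X=\{1,2,\ldots\}\times\{0,1\}$, and let $T$ be the second coordinate. Give the law of the first coordinate a Dirichlet prior, with positive parameters $\alpha_j$ adding to 1. Independently, let the conditional chances $p_j$ that $T=1$ be independent and uniform. If cell $j$ has $n_j$ observations and $s_j$ ones, then

$$(n+1)\hat m_n=\sum_j(\alpha_j+n_j)\frac{s_j+1}{n_j+2}.$$

So $|D_n|$ is at most 1 plus the number of occupied cells, and $E|D_n|\le1+\sum_j\min(1,n\alpha_j)$. This is eventually at most $L_n$ if the $\alpha_j$ decrease fast enough.

Tilting by $t$ adds $t$ to the logit of every $p_j$. The set where the averages of these logits tend to 0 has prior probability 1. It meets each exponential family at most once, so there is no representation.

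## APPENDIX B

**Imaginary data and the support of the prior.** We will use Hoeffding's (1963) bound for $0\le T\le1$:

$$\kappa_\theta(t)\le t\,m(\theta)+t^2/8.\tag{B.1}$$

PROOF OF THEOREM 3. (a) Replacing $T$ by $1-T$ changes the signs of $t$ and of the $D$'s. So take $t\le0$. For $0\le s\le|t|$, put

$$w=e^{-sT},\qquad p=\theta w\ge e^{-s},\qquad M(s)=\int e^{-sS_n}p^{-n}\,\mu_n(d\theta).$$

We must bound $\log M(|t|)$, and $M(0)=1$.

Give $(\theta,j,Y_1,\ldots,Y_j)$ the joint law proportional to

$$\binom{n+j-1}{j}\prod_{l=1}^j[1-w(y_l)]\;\mu_n(d\theta)\,\theta(dy_1)\cdots\theta(dy_j),\qquad j=0,1,\ldots .$$

Write $E_s$ for its expectation. The marginal of $\theta$ is proportional to $p^{-n}\mu_n$. Given $\theta$, the count $j$ is negative binomial with mean $n(1-p)/p$, and the $Y_l$ are independent with law $(1-w)\theta/(1-p)$. One may think of the $Y_l$ as observations rejected on the way to $n$ acceptances.

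The weight in the joint law does not involve $\theta$. So given $j$ and the $Y_l$, the law of $\theta$ is the ordinary posterior from the real and imaginary data together. Therefore

$$E_sD_{n+j}=E_s\Big[(n+j)m-S_n-\sum_{l\le j}T(Y_l)\Big]=E_s\Big[\frac{n\,\theta(Tw)}p-S_n\Big]=\frac{M'(s)}{M(s)}.$$

For each $j$, the law of the $Y_l$ is absolutely continuous with respect to the predictive law. So $|D_{n+j}|\le\Delta_n(J)$ a.s. on $\{j\le J\}$. Elsewhere use $|D_{n+j}|\le n+j$. Since $s\le\frac14$,

$$E_s2^j=E_s(2-1/p)^{-n}\le(2-e^s)^{-n}\le e^{2ns}\le e^{J/3}.$$

The function $(n+j)2^{-j}$ decreases for $j\ge1$, so

$$E_s[(n+j)1\{j>J\}]\le(n+J)2^{-J}e^{J/3}\le(n+J)e^{-J/3}.$$

Thus $|M'/M|\le R_n(J)$. Integrate over $s$.

(b) By (a) and (B.1),

$$\int e^{t(S_n-nm)}d\mu_n\le\exp\{|t|R_n(J)+nt^2/8\}.$$

Apply Markov's inequality with $t=\pm4\varepsilon$.

(c) Put $Z=\sqrt n(S_n/n-m)$. Take $t=u/\sqrt n$ and $J=(6|u|+1)\sqrt n$. The third derivative of $\kappa_\theta$ is bounded uniformly in $\theta$. So (a) gives

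$$\int\exp\{uZ-\tfrac12u^2\operatorname{Var}_\theta T\}\,d\mu_n\to1\quad\text{for every real }u.$$

The same relation at $2u$ shows that $\int e^{2uZ}d\mu_n$ is bounded. By the Schwarz inequality, $\operatorname{Var}_\theta T$ may be replaced by $\sigma^2$. Hence the moment generating function of $Z$ tends to $\exp(u^2\sigma^2/2)$. □

PROOF OF THEOREM 4. Let $p$ have finite support $A$. Put

$$I(p,\theta)=\sum_{x\in A}p(x)\log\frac{p(x)}{\theta(x)},\qquad G(p)=\inf_{\theta\in K}I(p,\theta).$$

The hypothesis on $\mu$ makes $G$ finite. Let $K_A$ be the closure in $[0,1]^A$ of the restrictions of $K$ to $A$. The infimum is attained on this compact set.

Let $p_n$ be the empirical distribution. All terms of $-\sum_Ap_n\log\theta$ are nonnegative. So when sampling from $p$, this sum is a.s. $1+o(1)$ times $-\sum_Ap\log\theta$, uniformly in $\theta$. Also $\mu\{I<G+\varepsilon/2\}>0$. Bayes' formula now gives

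$$\mu_n\{\theta:I(p,\theta)\le G(p)+\varepsilon\}\to1\quad\text{a.s., for every }\varepsilon>0.\tag{B.2}$$

Suppose $K$ is closed under tilting. For $\theta\in K$, (B.1) gives

$$G(p)\le I(p,\theta_t)\le I(p,\theta)+t[m(\theta)-m(p)]+t^2/8 .$$

Minimizing over $t$ shows that $2[m(\theta)-m(p)]^2\le I(p,\theta)-G(p)$. Consistency follows from (B.2).

Conversely, assume consistency, and fix $A$. The function $\max_{\phi\in K_A}\sum_Ap\log\phi$ is finite, convex and homogeneous on $(0,\infty)^A$. Each maximizer supplies the subgradient $\log\phi$. So $G$ is locally Lipschitz on the open simplex. For almost every $p$ it is differentiable, and $I(p,\cdot)$ has a unique minimizer $\phi\in K_A$.

Fix such a $p$, and let $T_0=T-m(p)$, so $|T_0|\le1$. By (B.2), the posterior law of the restriction of $\theta$ to $A$ tends to point mass at $\phi$. Consistency then gives

$$\Big|\sum_AT_0\,\phi\Big|\le1-\phi(A).$$

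Put $\rho=\phi/p-1-\log(\phi/p)\ge0$. Then $\sum_Ap\rho=G(p)-[1-\phi(A)]$, and

$$\frac d{dt}G(p_t)\Big|_{t=0}=\sum_ApT_0\log\frac p\phi=\sum_ApT_0\,\rho-\sum_AT_0\,\phi .$$

This is at most $G(p)$ in absolute value. In logarithmic coordinates on the simplex, tilting is a translation. Apply Gronwall's inequality on almost every line, and extend by continuity. The result is

$$G(p_t)\le e^{|t|}G(p)\quad\text{for all finitely supported }p\text{ and all }t.$$

Finally, let $\theta\in K$, and let finite sets $A$ increase to the support of $\theta$. Take $p=\theta(\cdot\mid A)$. Then $G(p)\le-\log\theta(A)\to0$, so $G(p_t)\to0$. By Pinsker's inequality, the variation distance from $p_t$ to $K$ tends to 0. But $p_t\to\theta_t$ and $K$ is closed. So $\theta_t\in K$. □
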